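# WHAT ROTATION-INVARIANT EMBEDDINGS CAN ENFORCE: THE TRANSITIVITY–UNIVERSALITY TRADE-OFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entailment cones are designed to be rotation invariant and transitive, and they are meant to represent arbitrary hierarchies. We prove that these three goals are incompatible for any model that gives each node a fixed number of vectors and scalars and compares nodes by an o-minimal formula in their inner products. The dimension and the precision are unrestricted. The cause is a gluing theorem: pairwise constraints that can be met along expander graphs can be met simultaneously by a single tuple of points. It implies that a model representing every hierarchy represents every directed acyclic graph (DAG). It also determines which finite sets of connected forbidden patterns can be built into a model with no other loss of expressivity: exactly those equivalent to sets of trees. For entailment cones we prove a converse. A continuous aperture represents every hierarchy if and only if it violates transitivity, however slightly, and then hierarchies with boundedly many ancestors per node fit in bounded dimension.

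## 1 INTRODUCTION

Taxonomies and entailment relations are partial orders, and a common way to learn them is to embed them in a space that is itself ordered. Every prediction is then transitive, whatever the outcome of training. Ganea et al. (2018) derived hyperbolic entailment cones from this requirement together with rotation invariance. Disk embeddings (Suzuki et al., 2019), shadow cones (Yu et al., 2024) and products of cones (Yoshikawa & Matsubara, 2026) change the geometry but keep transitivity and a rotational symmetry.

Anonymous (2027) showed that exact transitivity forces cones to trade aperture against the size of their domain. That work allows a budget of violations and reports large gains on hierarchies in which many nodes have several parents. This raises a more basic question. Could a better geometry, or a higher dimension, keep the guarantee and still be **universal**, that is, represent every finite hierarchy?

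We show that it could not. No rotation-invariant model given by a tame formula is both transitive and universal (Table 1). There are explicit three-level hierarchies on which fitting the basic edges forces such a model to predict almost all top–bottom pairs, although almost all of them are false (Theorem 4.1). A universal model must in fact realize every DAG, so it cannot enforce even a weakened combinatorial form of transitivity (Theorem 4.2). If the model may grow with the hierarchy, its size must grow polynomially, whatever the dimension of its vectors (Theorem 4.3).

Table 1: The three design goals, with unrestricted dimension.

| Model | Transitive | Rotation invariant | Universal |
|---|---|---|---|
| Order embeddings (Vendrov et al., 2016) | yes | no | yes |
| Cones of Ganea et al. | yes | yes | no (known, §2.1) |
| Every transitive model of Definition 3.1 | yes | yes | **no** (Theorem 4.1) |
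| Every continuous non-transitive aperture | no | yes | **yes** (Theorem 6.1) |

We then locate the boundary of this limitation in two directions. Among rules that forbid connected patterns, the tree-shaped ones can be built in and no others can (Theorem 5.1). Among continuous apertures, any violation of transitivity, anywhere in the ball, restores universality (Theorem 6.1). The relaxation of Anonymous (2027) is therefore both necessary and sufficient for representing all hierarchies.

## 2 BACKGROUND

### 2.1 Related work

The cones of Ganea et al. are order isomorphic to spherical caps under inclusion (Suzuki et al., 2019), so the hierarchies they represent are sphere orders. Felsner et al. (1999) proved by a Ramsey argument that some finite poset is not a sphere order in any dimension. Meyer (2026) showed that the Boolean lattice $\mathcal B_6$ is an example. These are the closest results to ours. They concern exact representation by one relation, whereas we treat all tame relations and allow errors. Rödl (1984) proved a related impossibility for triangle-free graphs and distance thresholds on spheres.

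The degrees-of-freedom argument of Alon & Scheinerman (1988) applies to general shapes, but it needs a bounded number of parameters per node. Without that bound, ellipsoids represent all finite posets (Adaricheva et al., 2023). So do inner-product reachability embeddings (Gokhale et al., 2026), which do not enforce transitivity. Gutiérrez-Basulto & Schockaert (2018) studied which rules particular knowledge graph embeddings can express.

Our gluing theorem is an analogue, for vectors of unbounded dimension, of the sparse incomparability lemma for finite targets (Nešetřil & Rödl, 1989). Theorem 5.1 likewise parallels the duality theorem of Nešetřil & Tardif (2000), and its constructive half adapts the usual dual of a tree. The combination of expanders with geometric regularity is due to Fox et al. (2012). We also use random projections (Johnson & Lindenstrauss, 1984), barycentric spanners (Awerbuch & Kleinberg, 2008), and the polynomial construction for sparse sign patterns (Alon et al., 1985). The main new steps are Lemmas 3.3 and 6.2.

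### 2.2 Entailment cones

A **hierarchy** is a finite strict partial order, viewed as a DAG with an edge from each node to each of its descendants.

**Apertures** Let $\psi$ map an interval of Poincaré radii in $(0,1)$ to $[0,\pi/2]$. The cone at a point of radius $r$ is the closed geodesic cone of half-aperture $\psi(r)$ about the outward axis. Put $h_{\max}(r)=r/(1-r^2)$ and $h=h_{\max}\sin\psi$. Transitivity forces $h$ to be non-increasing (Ganea et al., 2018, Theorem 3). Anonymous (2027) calls cones on $(\varepsilon,1)$ **$(\varepsilon,\delta)$-transitive** when $h+\delta$ is non-increasing for a budget function $\delta\ge0$.

**Klein coordinates** We compute in the Klein ball, where geodesics are straight. Let $s=\|x\|^2$ be the squared Klein norm. A geodesic that extends a boundary ray of the cone at $x$ has hyperbolic distance $\operatorname{arcsinh}(2h)$ from the origin. Its squared Euclidean distance from the origin is therefore
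$$B(s)=\frac{4h^2}{1+4h^2}\in[0,s].$$
By the sine rule, a point $y\ne x$ with $\|y\|^2=s'$ is in the cone exactly when $s'>s$ and the angle between $x$ and $y$ is at most
$$\Theta(s,s')=\arcsin\sqrt{\frac{B(s)}{s}}-\arcsin\sqrt{\frac{B(s)}{s'}}=\int_s^{s'}\frac{\sqrt{B(s)}}{2u\sqrt{u-B(s)}}\,du. \tag{1}$$
Taking cosines gives the equivalent condition
$$s'>s\quad\text{and}\quad\langle x,y\rangle\ \ge\ g_s(s'):=B(s)+\sqrt{(s-B(s))(s'-B(s))}. \tag{2}$$
The integrand in (1) increases with $B(s)$. If $h$ is non-increasing, it follows that $\Theta(s,s')+\Theta(s',s'')\le\Theta(s,s'')$, so (2) is transitive.

### 2.3 Definable sets and mixing graphs

**Definable sets** Fix an o-minimal expansion of the real field. "Definable" means definable in it with parameters. Definable sets include the semialgebraic sets and are closed under Boolean operations and projections. The expansion may be chosen to contain $\exp$, $\log$, $\arcsin$ and $\operatorname{erf}$ (Wilkie, 1999). We use the following regularity theorem (Chernikov & Starchenko, 2018, §5, for finitely supported measures).

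**Theorem 2.1.** *For every definable $S\subseteq\mathbb R^p\times\mathbb R^p$ and $\eta>0$ there is $\nu$ with the following property. Given finite families $(c_a)_{a\in V}$ and $(c_b)_{b\in V'}$ in $\mathbb R^p$, each of $V,V'$ can be partitioned into at most $\nu$ classes so that all but an $\eta$ fraction of $V\times V'$ lies in products of classes on which the truth of $(c_a,c_b)\in S$ is constant.*

**Mixing graphs** A probability distribution $\mu$ on $V\times V'$ is **$\lambda$-mixing** if it differs from the uniform distribution by at most $\lambda$ on every product set. A bipartite graph is $\lambda$-mixing if the uniform distribution on its edges is. By the expander mixing lemma, a biregular graph is $\lambda$-mixing when its second singular value is at most $\lambda$ times its first. For each $\lambda>0$ there is $D$ such that $D$-regular $\lambda$-mixing graphs on $n+n$ vertices exist for arbitrarily large $n$ (Hoory et al., 2006).

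## 3 ROTATION-INVARIANT MODELS AND THE GLUING THEOREM

**Definition 3.1 (Model).** Fix $k\ge1$. A **point** of dimension $d$ is a pair $x=(X,\sigma)\in\mathbb R^{d\times k}\times\mathbb R^k$, consisting of $k$ vectors and $k$ scalars. Its **profile** is $\pi(x)=(X^\top X,\sigma)$. A relation $R$ is **tame** if there is a definable set $\Phi$, independent of $d$, such that
$$R(x,y)\iff(\pi(x),\pi(y),X^\top Y)\in\Phi .$$
A **model** is a finite list of tame relations together with an arbitrary set $\Omega$ of permitted profiles. Its points are those with profile in $\Omega$. It **represents** a finite structure if the elements can be mapped to its points, in some dimension, so that each relation holds between two elements exactly when it holds between their images.

A model with one relation is **transitive** if that relation is transitive on its points in every dimension. A reflexive order is treated through its strict part $R(x,y)\wedge\neg R(y,x)$, which is again tame.

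Every aperture, even a discontinuous one, gives a model. We store $B(\|x\|^2)$ as the scalar, take (2) as $\Phi$, and let $\Omega$ be the graph of $B$. Thus all apertures share a single $\Phi$. The definition also covers:

- inclusion of Euclidean, spherical or hyperbolic balls;
- shadow cones, with the height stored as a scalar in the half-space model;
- finite products of models;
- any fixed ReLU or sigmoid network applied to inner products.

For the next two statements, let $L\ge2$, let $V_1,\dots,V_L$ be disjoint nonempty finite sets, and assign to their elements points $x_a$ of a common dimension. For each $u<v$, take a tame relation $R_{uv}$ and a probability distribution $\mu_{uv}$ on $V_u\times V_v$. Write
$$\operatorname{err}_{uv}=\mu_{uv}\{(a,b):R_{uv}(x_a,x_b)\text{ fails}\}.$$

**Theorem 3.2 (Gluing).** *For every $\eta\in(0,1)$ there is $\lambda>0$, depending only on $\eta$ and the relations $R_{uv}$, with the following property. If all $\mu_{uv}$ are $\lambda$-mixing and*
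$$\sum_{u<v}\operatorname{err}_{uv}<1-\eta,$$
*then there are points $y_1,\dots,y_L$ satisfying $R_{uv}(y_u,y_v)$ for all $u<v$. Each $y_u$ has the profile of some $x_a$ with $a\in V_u$.*

The $y_u$ are new points, and the given embedding need not contain such a tuple. The difficulty is that $\lambda$ must not depend on the dimension. Random projection alone does not achieve this, because the relations have no margin and the embedding may use arbitrarily many scales. The following lemma supplies the reduction we need.

**Lemma 3.3 (Compression).** *Fix $k$, $L$ and $\eta\in(0,1)$. There are $p=O(k^7L^6/\eta)$ and, for each tame $R$, a definable set $R^+\subseteq\mathbb R^p\times\mathbb R^p$ such that any data as above admit codes $c_a\in\mathbb R^p$ with two properties.*

*(i) For all $u<v$, $\ \mu_{uv}\{(a,b):(c_a,c_b)\notin R^+_{uv}\}\le\operatorname{err}_{uv}+\eta$.*

*(ii) For all but an $\eta$ fraction of $(a_1,\dots,a_L)\in\prod_uV_u$, there are points $y_u$ with $\pi(y_u)=\pi(x_{a_u})$ such that $R_{uv}(y_u,y_v)$ holds whenever $(c_{a_u},c_{a_v})\in R_{uv}^+$.*

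A code stores exactly the component of each vector in the span of a small random sample, and it stores a random projection of the remainder. Its error is therefore proportional to the remainder. In a typical tuple, the remainders are controlled by how far the vectors are from linear dependence. All pairwise inner products can then be moved independently within the error while the Gram matrix stays positive semidefinite. Appendix A proves the lemma, and Appendix B deduces the theorem.

## 4 THE TRANSITIVITY–UNIVERSALITY TRADE-OFF

**Theorem 4.1 (Transitive models over-predict).** *For every transitive model and $\eta\in(0,1)$ there is $\lambda>0$, depending only on $\Phi$ and $\eta$, with the following property. Let $E_1\subseteq V_1\times V_2$ and $E_2\subseteq V_2\times V_3$ be $\lambda$-mixing graphs. If an embedding in any dimension misses fractions $m_1$ of $E_1$ and $m_2$ of $E_2$, then it predicts at least a fraction*
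$$1-m_1-m_2-\eta$$
*of $V_1\times V_3$. In particular, no transitive model is universal.*

*Proof.* Apply Theorem 3.2 with $R_{12}=R_{23}=R$, $R_{13}=\neg R$, and $\mu_{13}$ uniform. No three points of the model satisfy these relations, so $m_1+m_2+\operatorname{err}_{13}\ge1-\eta$. Here $\operatorname{err}_{13}$ is the predicted fraction of $V_1\times V_3$.

For a finite field $\mathbb F$ with $N$ elements, let $\mathcal P(\mathbb F)$ be the hierarchy of planes, lines and points of projective 3-space. The point–line incidence matrix $A$ satisfies $AA^\top=(N^2+N)I+J$, where $J$ is the all-ones matrix. The eigenvalues are $(N+1)(N^2+N+1)$ and $N^2+N$, so this graph is $N^{-1/2}$-mixing. By duality, so is the plane–line graph. A plane contains less than a fraction $1/N$ of the points. Hence $\mathcal P(\mathbb F)$ is not represented for large $N$. □

We may instead take $D$-regular expanders on levels of size $n$, with $D$ fixed. The hierarchy they generate has $O(n)$ true pairs, and any embedding that fits its basic edges has precision $O(1/n)$ over all pairs.

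**Theorem 4.2 (Hierarchies force all DAGs).** *A model that represents every hierarchy represents every finite DAG.*

For example, a universal model cannot guarantee that every path of length 100 has even one shortcut. See Appendix C for the proof.

One might try to escape by letting the number of vectors grow. For $k\ge2$, say that a model has **size at most $k$** if it uses $k$ vectors and $k$ scalars, and $\Phi$ is a Boolean combination of at most $2^k$ polynomial inequalities of degree at most $2^k$. A product of $j$ cone models has size $O(j)$, whatever the dimensions of the factors.

**Theorem 4.3 (Polynomial size is necessary).** *There is an absolute constant $C$ such that every transitive model of size at most $k$ fails to represent some three-level hierarchy with at most $k^C$ nodes.*

Appendix D contains the proof. Order embeddings represent all $n$-node hierarchies with size $O(n)$. The least size of a transitive model that does so is therefore $n^{\Theta(1)}$. Without transitivity, one vector suffices (§6).

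**Discussion** Order embeddings of unbounded dimension show that rotation invariance is needed in Theorem 4.1. Tameness is needed as well. Let $\prec$ be a strict order on $\mathbb N$, contained in $<$, that contains every finite hierarchy. Relate $(X,i)$ to $(Y,j)$ if $\|X-Y\|<j-i$, or if $\|X-Y\|=j-i$ and $i\prec j$. This relation is rotation invariant, and it is transitive by the triangle inequality. The points $(ie_1,i)$ represent $\prec$.

## 5 RULES THAT CAN BE BUILT IN

Fix finitely many binary relation symbols. A **pattern** is a finite structure in these symbols. Its **shape** is the simple graph joining distinct elements that occur together in a fact. A homomorphism is a map that preserves facts. A structure is **$\mathcal F$-free** if no pattern in $\mathcal F$ has a homomorphism to it. A model **enforces $\mathcal F$ exactly** if the finite structures it represents are precisely the $\mathcal F$-free ones.

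Call $\mathcal F$ **reduced** if there is no homomorphism between distinct members and every endomorphism of a member is an automorphism. Any finite $\mathcal F$ can be reduced without changing the $\mathcal F$-free structures, by passing to cores and discarding redundant members.

**Theorem 5.1 (Classification).** *Let $\mathcal F$ be a finite reduced set of patterns with connected shapes. Some model enforces $\mathcal F$ exactly if and only if every shape is a tree. In that case the model can be taken semialgebraic.*

Both directions are proved in Appendix E. The theorem also covers inference rules whose conclusion symbols occur in no premise, since replacing those symbols by their complements turns the rules into forbidden patterns. Thus
$$R(x,y)\wedge S(y,z)\Rightarrow T(x,y)$$
can be enforced exactly, whereas composition,
$$R(x,y)\wedge S(y,z)\Rightarrow T(x,z),$$
cannot. The obstruction already appears without recursion. It comes from the cycle formed by the variables.

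## 6 A DICHOTOMY FOR ENTAILMENT CONES

**Theorem 6.1 (Dichotomy).** *Let $\psi$ be a continuous aperture on an interval.*

*(i) If $h$ is non-increasing, the cones represent $\mathcal P(\mathbb F)$ in no dimension once $|\mathbb F|$ exceeds an absolute constant.*

*(ii) Otherwise, they represent every DAG on $n\ge2$ nodes in dimension $n$. They also represent every DAG with in-degrees at most $\Delta$ and at most $L$ nodes on each path in dimension $L(2\Delta+3)$.*

Part (i) follows from Theorem 4.1, because all apertures share one $\Phi$. Part (ii) rests on the following lemma.

**Lemma 6.2 (Boundary simplices).** *In case (ii), for every $L$ there are squared Klein norms $s_1<\dots<s_L$ in the domain such that the symmetric matrix $\Gamma$ with $\Gamma_{ij}=g_{s_i}(s_j)$ for $i\le j$ is positive definite.*

Geometrically, there are $L$ linearly independent points, each on the boundary of the cones of all earlier ones. Independence lets us switch each entailment on or off separately. The proofs occupy Appendices F and G.

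Case (ii) includes all the $(0,\delta_q)$ cones of Anonymous (2027). They represent the bounded-degree hierarchies of §4 exactly, in a dimension independent of $n$. Transitive cones that fit the basic edges of the same hierarchies have vanishing precision in every dimension.

An arbitrarily small budget suffices for universality, but the budget limits the margin. Where $h+\delta\le h_{\max}$, define the **widened cone** by the aperture $\tilde\psi=\arcsin((h+\delta)/h_{\max})$. Elsewhere, let it be the whole space.

**Corollary 6.3 (The budget bounds the margin).** *For every $\eta\in(0,1)$ there is $\lambda>0$ such that the following holds for all $(\varepsilon,\delta)$-transitive cones. If an embedding predicts all edges of $\lambda$-mixing graphs on $V_1\times V_2$ and $V_2\times V_3$, then $x_c$ lies in the widened cone of $x_a$ for at least a fraction $1-\eta$ of $(a,c)\in V_1\times V_3$.*

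*Proof.* Membership in the widened cone is tame once its width is stored as a second scalar. Every chain of entailments ends in the widened cone of its first point (Anonymous, 2027, Proposition C.1). Apply Theorem 3.2 with $R_{12}$ and $R_{23}$ given by (2), and with $R_{13}$ the failure of this membership. □

For the $(0,\delta_\infty)$ cones, $\tilde\psi=\psi$ outside the formerly infeasible ball. In an exact representation of $\mathcal P(\mathbb F)$, all but a vanishing fraction of the top nodes must therefore lie inside that ball. Anonymous (2027) observed top-level concepts moving into this region during training with relaxed cones.

## 7 CONCLUSION

For tame models with finitely many vectors per node, rotation invariance, transitivity and universality cannot hold together. The same gluing principle identifies the connected forbidden patterns that can be enforced exactly. For continuous cones, universality is equivalent to the failure of transitivity.

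These are worst-case statements about representation, and we make no claim about training or about particular datasets. Our constants are not optimized, and for the original cones the example of Meyer (2026) is much smaller than any our proof supplies. Models that act coordinatewise, or use matrices of growing rank, fall outside Definition 3.1. The optimal exponent in Theorem 4.3 and the best margin for a given budget remain open.

## A PROOF OF LEMMA 3.3

**Lemma A.1.** *Let $p_0,\dots,p_m$ be seminorms on $\mathbb R^k$. Call $i$ exposed if some seminorm $q$ satisfies $q\le p_j$ for all $j\ne i$ but does not satisfy $q\le kp_i$. At most $k$ indices are exposed.*

*Proof.* For $\tau>0$, let $K_\tau$ be the union of the unit balls of the norms $p_i+\tau\|\cdot\|$. It is compact with nonempty interior. Choose $b_1,\dots,b_k\in K_\tau$ maximizing $|\det(b_1,\dots,b_k)|$. By Cramer's rule, each element of $K_\tau$ is a combination of the $b_j$ with coefficients in $[-1,1]$.

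Let $I_\tau$ be a set of at most $k$ indices whose balls together contain the $b_j$. If $q\le p_j$ for all $j\in I_\tau$, then $q\le k$ on $K_\tau$. Hence $q\le k(p_i+\tau\|\cdot\|)$ for every $i$. Some set $I$ equals $I_\tau$ along a sequence $\tau\to0$, and no index outside $I$ is exposed. □

*Proof of Lemma 3.3.* Set
$$m=\lceil2kL/\eta\rceil,\qquad\theta=\frac1{2k^2L^2},\qquad t=\left\lceil\frac{12k^2L^2}{\eta\theta^2}\right\rceil .$$

**Choosing a subspace** Draw independent uniform tuples $a^0,\dots,a^m\in\prod_uV_u$. Let $W$ be the span of the columns of all $X_{a^i_v}$ with $i\ge1$, so that $\dim W\le mkL$.

Fix $u$ and condition on $a=a^0_u$. For $0\le i\le m$, let $U_i$ be the span of the columns of $X_{a_v^i}$ over $v\ne u$, and put $p_i(z)=\operatorname{dist}(X_az,U_i)$. These seminorms are independent and identically distributed. By Lemma A.1 and symmetry, index $0$ is exposed with probability at most $k/(m+1)$. The seminorm $q(z)=\operatorname{dist}(X_az,W)$ is at most $p_i$ for each $i\ge1$. So $q\le kp_0$ unless $0$ is exposed.

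Take a union bound over $u$, and then fix a suitable $W$. For all but an $\eta/2$ fraction of tuples $(a_1,\dots,a_L)$, we obtain
$$\operatorname{dist}(X_{a_u}z_u,W)\le k\Big\|\sum_vX_{a_v}z_v\Big\|\qquad\text{for all }u\text{ and all }z_1,\dots,z_L\in\mathbb R^k. \tag{3}$$

Let $M_a\in\mathbb R^{mkL\times k}$ hold the coordinates of the projection of $X_a$ to $W$ in an orthonormal basis, padded with zeros. Let $N_a$ be the projection of $X_a$ to $W^\perp$, and put $S_a=N_a^\top N_a$. The left side of (3) is then $\|N_{a_u}z_u\|$.

**Projecting the remainder** Let $\Pi$ be a $t\times d$ matrix of independent centered Gaussians of variance $1/t$. Put
$$\hat G_{ab}=M_a^\top M_b+(\Pi N_a)^\top(\Pi N_b).$$
Call $Z\in\mathbb R^{k\times k}$ **admissible** for $(a,b)$ if
$$\begin{pmatrix}\theta S_a&Z-\hat G_{ab}\\(Z-\hat G_{ab})^\top&\theta S_b\end{pmatrix}\succeq0. \tag{4}$$
Equivalently, $|z^\top(Z-\hat G_{ab})z'|\le\theta\|N_az\|\|N_bz'\|$ for all $z,z'$. Call $(a,b)$ **accurate** if $X_a^\top X_b$ is admissible.

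Let $Q$ have as columns an orthonormal basis of the span of the columns of $N_a$ and $N_b$, of dimension $j\le2k$. Then
$$\mathbb E\|Q^\top\Pi^\top\Pi Q-I\|_F^2=j(j+1)/t\le6k^2/t.$$
Since $X_a^\top X_b-\hat G_{ab}=N_a^\top(I-\Pi^\top\Pi)N_b$, the pair is accurate whenever this Frobenius norm is at most $\theta$. By Markov's inequality, each pair is inaccurate with probability at most $\eta/(2L^2)$.

Consider the distributions $\mu_{uv}$ and the uniform distributions on the sets $V_u\times V_v$. There are fewer than $L^2$ of them. We can therefore fix $\Pi$ so that the masses they give to inaccurate pairs sum to at most $\eta/2$.

**The codes** Put $c_a=(\sigma_a,M_a,S_a,\Pi N_a)$, which has $O(k^7L^6/\eta)$ coordinates. The profile $\pi(x_a)=(M_a^\top M_a+S_a,\sigma_a)$ and the matrix $\hat G_{ab}$ are polynomials of degree at most two in the codes. For $R$ given by $\Phi$, define
$$(c_a,c_b)\in R^+\iff\exists Z:\ \text{(4) holds and }(\pi(x_a),\pi(x_b),Z)\in\Phi. \tag{5}$$
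This set is definable and depends only on $\Phi,k,L,\eta$. An accurate pair that satisfies $R$ satisfies $R^+$, which proves (i).

**Realizing a tuple** All but an $\eta$ fraction of tuples satisfy (3) and have only accurate pairs. Fix such a tuple, and write $X_u,N_u$ for $X_{a_u},N_{a_u}$. For $u<v$, let $Z_{uv}$ be a witness in (5) if $R^+_{uv}$ holds, and let $Z_{uv}=X_u^\top X_v$ otherwise. Form the symmetric block matrix $G$ with diagonal blocks $X_u^\top X_u$ and upper blocks $Z_{uv}$.

Take $z=(z_1,\dots,z_L)$ and put $\rho=\|\sum_uX_uz_u\|$. Both $Z_{uv}$ and $X_u^\top X_v$ are admissible, so (3) gives
$$|z_u^\top(Z_{uv}-X_u^\top X_v)z_v|\le2\theta\|N_uz_u\|\|N_vz_v\|\le2\theta k^2\rho^2 .$$
Consequently
$$z^\top Gz\ge\rho^2-2L(L-1)\theta k^2\rho^2\ge0.$$
Thus $G$ is the Gram matrix of some $Y_1,\dots,Y_L\in\mathbb R^{kL\times k}$. The points $y_u=(Y_u,\sigma_{a_u})$ have the required profiles and satisfy $Y_u^\top Y_v=Z_{uv}$. This proves (ii). □

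## B PROOF OF THEOREM 3.2

*Proof.* Put $\eta'=\eta/(2L^2)$ and apply Lemma 3.3 with $\eta'$. Let $\nu$ bound the number of classes in Theorem 2.1 for all $R_{uv}^+$ at tolerance $\eta'$. Set $\lambda=\eta'/\nu^2$.

Fix $u<v$, and let $T$ be the union of the products of classes on which $R_{uv}^+$ fails everywhere. By Lemma 3.3(i), $\mu_{uv}(T)\le\operatorname{err}_{uv}+\eta'$. By mixing, the uniform measure of $T$ exceeds $\mu_{uv}(T)$ by at most $\nu^2\lambda=\eta'$. The non-constant products have uniform measure at most $\eta'$. So $R_{uv}^+$ fails on at most a fraction $\operatorname{err}_{uv}+3\eta'$ of $V_u\times V_v$.

A uniform tuple therefore violates some $R_{uv}^+$, or is exceptional in Lemma 3.3(ii), with probability at most
$$\sum_{u<v}\operatorname{err}_{uv}+3\binom L2\eta'+\eta'\le\sum_{u<v}\operatorname{err}_{uv}+\eta<1 .$$
Any remaining tuple yields the desired points. □

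## C PROOF OF THEOREM 4.2

*Proof.* Let $H$ be a DAG on $\{1,\dots,L\}$, with $L\ge2$, numbered so that edges increase. For $u<v$, let $R_{uv}(x,y)$ say that $R(y,x)$ fails and that $R(x,y)$ holds exactly if $u\to v$ in $H$. Take $\lambda$ from Theorem 3.2 with $\eta=1/2$.

Choose sets $V_u$ of size $n$. For each edge $u\to v$, direct a $D$-regular $\lambda$-mixing graph from $V_u$ to $V_v$, and let $\mu_{uv}$ be uniform on its edges. For all other pairs, let $\mu_{uv}$ be uniform on $V_u\times V_v$. The transitive closure of these graphs is a hierarchy in which each node has at most $(LD)^L$ descendants.

In a representation of this hierarchy, $\operatorname{err}_{uv}=0$ for edges of $H$, and $\operatorname{err}_{uv}\le(LD)^L/n$ otherwise. For large $n$, Theorem 3.2 gives points $y_u$ satisfying all $R_{uv}$. The truth of $R(x,x)$ depends only on $\pi(x)$, so $R(y_u,y_u)$ fails. These points represent $H$. □

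## D PROOF OF THEOREM 4.3

We use two standard bounds, for $s\ge2$ polynomials of degree at most $\Delta\ge2$.

- An existential formula in these polynomials with $i$ quantified and $j$ free variables is equivalent to a quantifier-free formula in $(s\Delta)^{O(ij)}$ polynomials of degree $\Delta^{O(i)}$ (Basu et al., 1996).
- In $j$ variables, the polynomials have at most $(8e\Delta s)^j$ sign patterns (Warren, 1968; Pollack & Roy, 1993).

*Proof.* Use Lemma 3.3 with $L=3$ and $\eta=1/10$, so that $p=k^{O(1)}$. Condition (4) says that fewer than $4^k$ principal minors are nonnegative. By (5) and the first bound, $R^+$ is described by $2^{k^{O(1)}}$ polynomials of degree $2^{k^{O(1)}}$.

For $n\ge2$, let $\mathcal S$ be the family of sets $\{(a,b)\in[n]^2:(c_a,c'_b)\in R^+\}$, as the $2n$ codes range over $\mathbb R^p$. By the second bound, $|\mathcal S|\le\exp(k^{C_1}n\log n)$ for an absolute constant $C_1$.

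Put $D=\lceil100k^{C_1}\log n\rceil$. Let each $a\in[n]$ choose $D$ independent uniform elements of $[n]$, and let $\mu$ be the empirical distribution of the resulting $nD$ pairs. For each $S\in\mathcal S$, Hoeffding's inequality gives
$$\Pr\big[\mu(S)>|S|/n^2+\eta\big]\le e^{-nD/50}.$$
By a union bound, we can fix the choices so that $\mu(S)\le|S|/n^2+\eta$ for all $S\in\mathcal S$.

Take $n=k^{C_2}$, with the absolute constant $C_2$ large enough that $D^2\le\eta n$. Place the chosen graph on both $V_1\times V_2$ and $V_2\times V_3$, and close it transitively. Suppose the model represents this hierarchy. Apply Lemma 3.3 with $R_{12}=R_{23}=R$, $R_{13}=\neg R$, $\mu_{12}=\mu_{23}=\mu$, and $\mu_{13}$ uniform.

Each $R_{uv}^+$ fails on at most a $2\eta$ fraction of $V_u\times V_v$. For consecutive levels this follows from (i) and the choice of $\mu$. For the outer levels it follows from (i) and $\operatorname{err}_{13}\le D^2/n\le\eta$. Since $7\eta<1$, part (ii) yields three points of the model that violate transitivity. This is a contradiction, and the hierarchy has $3n\le k^{C_2+2}$ nodes. □

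## E PROOF OF THEOREM 5.1

*Proof.* **Cycles cannot be enforced** Suppose a model enforces $\mathcal F$ exactly. Suppose also that $F\in\mathcal F$, with elements $1,\dots,L$, has a cycle $u_1,\dots,u_j$ in its shape. For $u<v$, let $R_{uv}$ be the conjunction of the facts of $F$ between $u$ and $v$, an empty conjunction being true. Take $\lambda$ from Theorem 3.2 with $\eta=1/2$.

Choose sets $V_u$ of size $n$. For each edge $uv$ of the shape other than $u_1u_j$, join $V_u$ and $V_v$ by a $D$-regular $\lambda$-mixing graph. Between $V_{u_1}$ and $V_{u_j}$, join all pairs except the endpoints of paths that pass through $V_{u_2},\dots,V_{u_{j-1}}$ in order. At most a fraction $D^{j-1}/n$ of the pairs is omitted, so this graph is also $\lambda$-mixing for large $n$.

Define a structure $G$ by giving each edge the facts of the corresponding pair in $F$, and each element of $V_u$ the loops of $u$. The projection $g:G\to F$ is a homomorphism.

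We claim that $G$ is $\mathcal F$-free. Let $f:F'\to G$ be a homomorphism with $F'\in\mathcal F$. Since $\mathcal F$ is reduced, $F'=F$ and $\alpha=g\circ f$ is an automorphism. Then $f\circ\alpha^{-1}$ selects an element of each $V_{u_i}$, and these elements form a cycle in the given order. The construction excludes such a cycle.

The model therefore represents $G$. Let $\mu_{uv}$ be uniform on the chosen graph for adjacent $u,v$, and uniform on all pairs otherwise. All errors vanish, so Theorem 3.2 gives points satisfying all facts of $F$ between distinct elements. They satisfy the loops too, since loops depend only on profiles. The model thus represents a structure to which $F$ maps, a contradiction.

**Trees can be enforced** Suppose all shapes are trees. A **branch** is a pair $(Q,q)$, where $Q$ is a connected induced substructure of a member of $\mathcal F$ and $q\in Q$. There are finitely many branches.

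A point $x$ carries a set $\kappa(x)$ of branches, encoded by an integer scalar, and two vectors $o_x^R,i_x^R$ for each symbol $R$. Write $R^\circ(x,y)$ for $\langle o^R_x,i^R_y\rangle>0$. Permit a profile when both of the following hold:

- $\kappa(x)$ contains every one-element branch whose loops hold at $x$ for the relations $R^\circ$;
- $\kappa(x)$ contains no $(F,q)$ with $F\in\mathcal F$.

For a branch $(Q,q)$ and a neighbor $q'$ of $q$ in $Q$, deleting the edge $qq'$ leaves two parts $Q_1\ni q$ and $Q_2\ni q'$. Call $(x,y)$ **closed** if, for every such choice, the following three conditions together imply $(Q,q)\in\kappa(x)$:

- $(Q_1,q)\in\kappa(x)$;
- $(Q_2,q')\in\kappa(y)$;
- the facts between $q$ and $q'$ hold between $x$ and $y$ for the relations $R^\circ$.

Define $R(x,y)$ to mean that $R^\circ(x,y)$ holds and both $(x,y)$ and $(y,x)$ are closed. This is a semialgebraic model.

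If $f$ is a homomorphism from $Q$ to its points, then $(Q,q)\in\kappa(f(q))$. For $|Q|=1$ this is the first condition on profiles. Otherwise choose a neighbor $q'$. Some fact joins $q$ and $q'$, so $(f(q),f(q'))$ is closed, and induction applies to $Q_1$ and $Q_2$. By the second condition on profiles, every represented structure is $\mathcal F$-free.

Conversely, let $G$ be $\mathcal F$-free. Let $\kappa(a)$ consist of the branches $(Q,q)$ that have a homomorphism to $G$ sending $q$ to $a$. In $\mathbb R^G$, put $o_a^R=e_a$ and $i_b^R=\sum_{a:R(a,b)}e_a$. The relations $R^\circ$ agree with those of $G$, and the profiles are permitted. Every pair is closed, because the homomorphisms of $Q_1$ and $Q_2$ combine into one of $Q$. Hence the model represents $G$. □

## F PROOF OF LEMMA 6.2

*Proof.* **Selecting radii** There are $\alpha<\beta$ with $B(\alpha)<B(\beta)$. Choose $c>0$ so that $G(s)=B(s)-cs$ satisfies $G(\alpha)<G(\beta)$. For $v\in[G(\alpha),G(\beta))$, let
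$$e(v)=\max\{s\in[\alpha,\beta]:G(s)\le v\}.$$
Continuity gives $G(e(v))=v$, so $e$ is strictly increasing. It is also right-continuous. Indeed, its right limit $s^*\ge e(v)$ at $v$ satisfies $G(s^*)=v$, and hence $s^*\le e(v)$.

Let $E$ be the image of $e$. Every element of $E$ is a limit of larger elements of $E$, and
$$B(s')-B(s)\ge c(s'-s)\qquad\text{for }s<s'\text{ in }E. \tag{6}$$

If $B(s)=s$ for infinitely many $s\in E$, choose $L$ such values. Then $\Gamma_{ij}=\min(s_i,s_j)$, which is positive definite. Otherwise, delete these finitely many values from $E$. Delete also any value with $B(s)=0$, of which there is at most one by (6). Both properties of $E$ persist, and now $0<B(s)<s<1$ on $E$.

**The inductive statement** Write $B_i=B(s_i)$ and $g_i=g_{s_i}$. The function $g_i$ is analytic on $(B_i,\infty)$, with
$$g_i(s_i)=s_i,\qquad g_i'(s_i)=\tfrac12,\qquad g_i''(s_i)=-\frac1{4(s_i-B_i)}. \tag{7}$$
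We construct $s_1<\dots<s_n$ in $E$ and a basis $x_1,\dots,x_n$ of $\mathbb R^n$ with Gram matrix $\Gamma$. Define $\gamma_n(s)\in\mathbb R^n$ by $\langle\gamma_n(s),x_i\rangle=g_i(s)$ for all $i\le n$. This curve is analytic near $s_n$, and $\gamma_n(s_n)=x_n$. We maintain the inequality
$$\|\gamma_n'(s_n)\|^2<\frac1{4(s_n-B_n)}. \tag{8}$$
For $n=1$, any $s_1\in E$ works, since the left side is $1/(4s_1)$ and $B_1>0$.

**Adding a point** Put $f(s)=s-\|\gamma_n(s)\|^2$. By (7) and (8), $f(s_n)=f'(s_n)=0$ and
$$f''(s_n)=\frac1{2(s_n-B_n)}-2\|\gamma_n'(s_n)\|^2>0.$$
Near $s_n$ we can therefore write $f(s)=(s-s_n)^2\varphi(s)^2$, with $\varphi$ analytic and positive. The analytic curve
$$y(s)=\big(\gamma_n(s),\,(s-s_n)\varphi(s)\big)\in\mathbb R^{n+1}$$
satisfies $\|y(s)\|^2=s$ and $\langle y(s),x_i\rangle=g_i(s)$ for $i\le n$. It follows that
$$\|y(s)-x_n\|^2=\rho(s)^2,\qquad\text{where }\rho(s)=\sqrt{s-B_n}-\sqrt{s_n-B_n}.$$
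The zero of $\rho$ at $s_n$ is simple, so $\omega=(y-x_n)/\rho$ extends to an analytic curve of unit vectors. Since $\omega\perp\omega'$,
$$\|y'(s)\|^2=\rho'(s)^2+\rho(s)^2\|\omega'(s)\|^2=\frac1{4(s-B_n)}+O\big((s-s_n)^2\big).$$
For $s\in E$ with $s>s_n$, (6) gives
$$\frac1{4(s-B(s))}-\frac1{4(s-B_n)}\ge\frac c4(s-s_n).$$
The linear gain dominates the quadratic error. We can thus choose $s_{n+1}\in E$ slightly above $s_n$ with
$$\|y'(s_{n+1})\|^2<\frac1{4(s_{n+1}-B_{n+1})}.$$

Put $x_{n+1}=y(s_{n+1})$. It has the required inner products and a nonzero last coordinate, so we obtain a basis of $\mathbb R^{n+1}$. The vector $y'(s_{n+1})$ has inner product $g_i'(s_{n+1})$ with $x_i$ for $i\le n$. Differentiating $\|y(s)\|^2=s$ shows that its inner product with $x_{n+1}$ is $1/2=g_{n+1}'(s_{n+1})$. It therefore equals $\gamma_{n+1}'(s_{n+1})$, and (8) holds for $n+1$. □

## G PROOF OF THEOREM 6.1(ii)

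*Proof.* **Arbitrary DAGs** Number the $n$ nodes so that edges increase, and take $\Gamma$ from Lemma 6.2 with $L=n$. For $i<j$, add $\tau$ to $\Gamma_{ij}$ and $\Gamma_{ji}$ if $i\to j$, and subtract $\tau$ otherwise. For small $\tau>0$ the matrix remains positive definite. It is then the Gram matrix of $n$ points of the Klein ball in $\mathbb R^n$, with squared norms $s_i$. By (2), they represent the DAG.

**Bounded in-degree** Let $\ell(v)\in\{1,\dots,L\}$ be the number of nodes on a longest path ending at $v$. Edges strictly increase $\ell$. Choose distinct reals $t_v$. For $i<\ell(v)$, define
$$P_{v,i}(t)=\zeta-\prod_{u\to v,\ \ell(u)=i}(t-t_u)^2 .$$
This polynomial has degree at most $2\Delta$. For small $\zeta>0$ and $\ell(u)=i$, the value $P_{v,i}(t_u)$ is positive if $u\to v$ and negative otherwise.

For $\xi>0$, define $w_v\in(\mathbb R^{2\Delta+1})^L$ blockwise. Block $\ell(v)$ is $(1,t_v,\dots,t_v^{2\Delta})$. Each block $i<\ell(v)$ is $\xi$ times the coefficient vector of $P_{v,i}$. The later blocks are zero. When $\ell(u)<\ell(v)$,
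$$\langle w_u,w_v\rangle=\xi P_{v,\ell(u)}(t_u)+O(\xi^2).$$
For small $\xi$ this is positive if $u\to v$ and negative otherwise. Rescale all $w_v$ by a common factor so that $\|w_v\|\le1$.

Take $\Gamma$ of order $L$ from Lemma 6.2. Choose $\tau>0$ and $z_1,\dots,z_L\in\mathbb R^L$ with Gram matrix $\Gamma-\tau^2I$. Set
$$x_v=\Big(z_{\ell(v)},\ \tau w_v,\ \tau\sqrt{1-\|w_v\|^2}\;e_{\ell(v)}\Big)\in\mathbb R^{L(2\Delta+3)} .$$
Then $\|x_v\|^2=s_{\ell(v)}$, and for $\ell(u)<\ell(v)$,
$$\langle x_u,x_v\rangle=g_{s_{\ell(u)}}(s_{\ell(v)})+\tau^2\langle w_u,w_v\rangle .$$
By (2), such a pair is predicted exactly when $u\to v$, and no pair with $\ell(u)\ge\ell(v)$ is predicted. □
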